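\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\among}{\textsc{Among}}
\newcommand{\gcc}{\textsc{GCC}}
\newcommand{\cac}{\textsc{CAC}}
\newcommand{\fc}{\operatorname{fc}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{myclaim}{Claim}

\title{Flow Encodings of Conjunctions of\\ Among Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A conjunction of among constraints can be filtered by a flow algorithm when the hypergraph of its standard boolean encoding is a network hypergraph. We ask how much is gained by allowing every other encoding, meaning any capacitated network with an affine map that sends its integer flows onto the solutions. We settle the question for conjunctions that contain a global cardinality constraint on all the variables, when scopes and ranges are prescribed and lists and bounds are arbitrary. Let $V$ be the set of variables and $D$ the domain. Once unary and trivial constraints are removed and large ranges are complemented, either the standard hypergraph is a network hypergraph and $O(|V||D|)$ arcs suffice, or some instance requires $2^{\Omega(\min(|V|,|D|))}$ arcs. We also obtain a characterization of network hypergraphs themselves. If a fixed hypergraph is used to link disjoint global cardinality constraints of $n$ variables each, then $O(n^2)$ arcs suffice when it is a network hypergraph, and otherwise the worst-case size is $2^n$ up to a polynomial factor. The lower bounds are unconditional and hold for instances that can be filtered in polynomial time.
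\end{abstract}

\section{Introduction}

Many of the global constraints offered by constraint solvers owe their efficiency to network flows. The method goes back to R\'egin's algorithms for the \textsc{AllDiff} and global cardinality (\gcc) constraints \cite{Regin94,Regin96}. One designs a network whose integer flows represent the solutions, computes a single flow, and reads off all the unsupported values from the strongly connected components of the residual graph. The same plan has been carried out for the \textsc{Sequence} constraint \cite{Maher08} and for several combinations of counting constraints \cite{Razgon07,Regin05}.

These constraints are conjunctions of among constraints (\cac s). An among constraint bounds the number of variables from a set, its scope, that take a value in another set, its range. Dalmau \cite{Dalmau17} gave a common explanation of the above algorithms. He associates to a \cac{} the hypergraph of its canonical booleanization and shows that R\'egin's method applies whenever this is a network hypergraph. He also determines which among constraints can be added to a \gcc{} without losing that property.

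This characterization concerns one particular encoding, and \cite{Dalmau17} points out that the right encoding may vary with the instance. Indeed, the designer of a filtering algorithm is free to add auxiliary nodes, to represent one assignment by many arcs, or to let part of the network run a dynamic program. With this freedom, any bounded number of among constraints can be turned into a flow problem of polynomial size, whatever its hypergraph. It is then natural to ask whether a \cac{} that fails the network condition has merely been encoded in the wrong way.

We answer this question in two settings. An encoding, for us, is any capacitated network together with an affine map that sends its integer flows onto the solutions. As in \cite{Dalmau17}, we prescribe the scopes and ranges and leave the lists and bounds free.

First, we classify all the conjunctions that contain a \gcc{} on the whole set of variables (Theorem~\ref{th:gcc}). It helps to move unary constraints into the lists and to replace a range by its complement. If the network condition still fails after these simplifications, then for some lists and bounds every encoding has size exponential in the smaller of the number of variables and the number of values. This happens already if we add one among constraint with two variables and two values.

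Second, we take an arbitrary fixed hypergraph $H$ and use it to link several disjoint \gcc s. The resulting conjunctions all have encodings of subexponential size if and only if $H$ is a network hypergraph (Theorem~\ref{th:hyper}). In fact, the proof extracts a tree defining $H$ from the encoding. Both results rest on a structural lemma. It says that a small network which represents the empty matching and all the perfect matchings of $K_{n,n}$ must treat almost every edge as the usual matching network does.

The closest earlier work on lower bounds is that of Fiorini and Pashkovich \cite{FP15}. They prove that \emph{uncapacitated} flow formulations of the perfect matchings of $K_{n,n}$ need $\Omega(2^n/\sqrt n)$ arcs, and they leave capacitated networks as an open problem. From them we borrow nonnegative arc labels, the node potentials given by valid equations, and the count used in the first half of Claim~\ref{cl:runs}. With capacities, matchings are easy to encode, so our task is to describe the small encodings rather than to exclude them. Our model is more general than theirs in allowing capacities, and more restrictive in requiring that every integer flow represent a solution.

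Jia, Svensson and Yuan \cite{JSY23} show that bipartite perfect matchings with a prescribed number of red edges have no small linear programming formulation, and hence no small flow encoding. Such bounds cannot give our results, because our hard instances do have small linear programs. Bessiere et al.\ \cite{BKNW09} prove lower bounds for a different way of implementing global constraints, namely by decomposing them into clauses.

The proofs of the two theorems from the structural lemma are given in the Appendix.

\section{Preliminaries}

We follow the notation of \cite{Dalmau17}. A \cac{} is a tuple $(V,D,L,\mathcal C)$ consisting of finite sets $V$ of variables and $D$ of values, a list $L(v)\subseteq D$ for each variable, and a set $\mathcal C$ of constraints $\among(S,R,\ell,u)$ with $S\subseteq V$, $R\subseteq D$ and integers $0\le\ell\le u\le|S|$. A \emph{solution} gives each variable $v$ a value $s(v)\in L(v)$ so that $\ell\le|\{v\in S: s(v)\in R\}|\le u$ for each constraint. We identify $s$ with the vector in $\{0,1\}^{V\times D}$ whose entry $(v,d)$ is $1$ exactly when $s(v)=d$.

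A \emph{shape} is a triple $(V,D,\mathcal F)$, where $\mathcal F$ is a set of pairs $(S,R)$ with $S\subseteq V$ and $R\subseteq D$. Its \emph{instances} are the \cac s obtained by choosing the lists and, for each pair, the bounds of an among constraint. Its \emph{canonical hypergraph} has node set $V\times D$, a hyperedge $S\times R$ for each pair, and a hyperedge $\{v\}\times D$ for each variable. The shape \emph{contains a \gcc} if $(V,\{d\})\in\mathcal F$ for all $d\in D$.

A shape is \emph{reduced} if all its pairs satisfy $|S|\ge2$ and $1\le|R|\le|D|/2$. A constraint with $|S|\le1$ or $R\in\{\emptyset,D\}$ can be absorbed into the lists, and $\among(S,R,\ell,u)$ is equivalent to $\among(S,D\setminus R,|S|-u,|S|-\ell)$. Hence every shape with $|V|,|D|\ge2$ can be reduced without changing the solution sets of its instances, and the reduction keeps a \gcc{} if there is one.

A hypergraph $H$ is a \emph{network hypergraph} if there is an oriented tree with an arc $e_h$ for each hyperedge $h$ and a directed path $P_v$ for each node $v$, such that $v\in h$ exactly when $e_h$ lies on $P_v$. Two sets \emph{overlap} if they intersect and neither contains the other. A family is \emph{laminar} if no two of its members overlap. We write $\one_W$ for the indicator vector of a set $W$, and $\one_w$ if $W=\{w\}$.

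\section{Flow encodings}

A \emph{network} is a directed multigraph with integer bounds $l_a\le u_a$ on each arc and an integer demand at each node. By a \emph{flow} we always mean an integer vector that respects the bounds and meets the demands. A \emph{circulation} is an integer vector on the arcs, of any sign, that is conserved at every node. Every circulation is a sum of \emph{conformal} cycles, which traverse an arc forwards only if the circulation is positive on it and backwards only if it is negative on it \cite{Ahuja93}.

\begin{definition}
An \emph{encoding} of $X\subseteq\{0,1\}^k$ is a network together with an affine map that sends the set of its flows onto $X$. Its \emph{size} is the number of arcs. For a shape $\Sigma$, we denote by $\fc(\Sigma)$ the least $N$ such that the solution set of every instance of $\Sigma$ has an encoding of size at most $N$.
\end{definition}

There is no limit on the capacities, on the real coefficients of the map, or on the time needed to build the network. Note that an encoding of $X$ yields one of the same size for every $0/1$ affine image of $X$.

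\begin{example}\label{ex:laminar}
Suppose that the sets $S\times R$ of an instance form a laminar family. Take a node with one unit of supply for each variable, a node for each nonempty set $S\times R$, and a sink with demand $|V|$. For $d\in L(v)$, join $v$ to the smallest set containing $(v,d)$ by an arc with bounds $0$ and $1$. Join each set to the next larger one by an arc with the bounds of its constraint. In both cases use the sink if there is no such set. This is an encoding of size $O(|V||D|)$, essentially the one in \cite{Dalmau17,Razgon07}.
\end{example}

\begin{example}\label{ex:dp}
Suppose that $V$ is split into groups of at most $n$ variables, and that all but $m$ of the constraints have a group as scope and a singleton as range. Consider the dynamic program that goes through the groups, within a group through the values, and for each value through the variables of the group, deciding whether the variable takes the value. It remembers which variables of the current group have been assigned, how many of them took the current value, and one counter for each of the $m$ other constraints. Sending a unit of flow through its acyclic state graph gives an encoding of size $O(2^n|D|(|V|+1)^{m+2})$. With $n=1$ we see that any bounded number of among constraints has an encoding of polynomial size.
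\end{example}

The next lemma shows that in any encoding we may assume that arcs are labelled by coordinates. Removing a value from a list then amounts to deleting the arcs with the corresponding label, as in R\'egin's algorithms.

\begin{lemma}\label{le:normal}
Suppose that $X\subseteq\{0,1\}^k$ has an encoding of size $N$ and that each coordinate vanishes somewhere on $X$. Then $X$ has an encoding of size at most $kN$ with disjoint sets $A_1,\dots,A_k$ of arcs of lower bound $0$ such that:
\begin{enumerate}
\item Coordinate $x_t$ is the total flow on $A_t$.
\item If $\gamma_1,\dots,\gamma_k\in\mathbb R^m$ and $\sum_t x_t\gamma_t$ is constant on $X$, then there is a function from the nodes to $\mathbb R^m$, called a \emph{potential}, that increases by $\gamma_t$ along each arc of $A_t$ and is constant along all other arcs.
\end{enumerate}
\end{lemma}
\begin{proof}
Delete the arcs that have the same value in all flows, adjusting the demands and the map. Fix a flow $f_0$ and let $g_0$ be the sum of $f-f_0$ over all flows $f$. On every arc where $f_0$ is at a bound, $g_0$ is nonzero and points away from that bound. The same holds for $sg_0$ and $sg_0+g$ if $g$ is any circulation and $s$ is a large integer. Hence $f_0+C$ is a flow for each cycle $C$ conformal to either of them. It follows that
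\begin{equation}\label{eq:span}
\text{every circulation is an integer combination of differences of flows.}
\end{equation}

Regard $x_t$ as an affine cost function of the flow. By (\ref{eq:span}), every cycle has integer cost. Subtracting differences of node values from the arc costs changes the cost of all flows by the same constant. In this way we can make the costs zero on a spanning forest, and hence integral on all arcs. The minimum of $x_t$ is $0$. So the duality theorem for minimum cost flows \cite{Ahuja93} gives integer reduced costs $\lambda_a$ such that, for all flows $f$,
\[
x_t=\sum_{\lambda_a>0}\lambda_a(f_a-l_a)+\sum_{\lambda_a<0}|\lambda_a|(u_a-f_a).
\]
Since $x_t\le1$ and no arc is constant, we have $|\lambda_a|\le1$.

Replace each arc $a$ by a path of $k$ copies. On the $t$th copy, change the variable to $f_a-l_a$ if $\lambda_a=1$. If $\lambda_a=-1$, reverse the copy and change the variable to $u_a-f_a$. After adjusting bounds and demands, the old and new flows are in bijection. The copies changed for $x_t$ form $A_t$, and the first assertion holds. Property (\ref{eq:span}) is preserved. Therefore the arc weights prescribed in the second assertion sum to zero around every cycle, and so they are the differences of a potential.\qed
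\end{proof}

\section{The structure of small encodings}\label{sec:structure}

Throughout this section $G$ is a simple graph with at most $rn$ vertices. Hidden constants depend only on $r$, and $n$ is large in terms of $r$. We speak of vertices and edges in $G$, and of nodes and arcs in a network. We make the following assumptions.
\begin{itemize}
\item $X$ is a set of matchings of $G$, viewed as incidence vectors. It contains the empty matching, and every vertex is covered by some member of $X$.
\item Each edge $ij$ has a weight $c_{ij}=c_{ji}\in\mathbb R^m$, and every member of $X$ has total weight zero.
\item $X$ has an encoding of size $N\le2^n/n^5$.
\end{itemize}

For each vertex $w$ append the coordinate $y_w=1-\sum_j x_{wj}$, and apply Lemma~\ref{le:normal}. Discarding isolated nodes, we get a network with $O(n^2N)$ nodes, with a set $A_{ij}$ for each edge and a set $A_w$ for each vertex. Fix a flow $f_0$ that represents the empty matching. It uses exactly one arc $a_w$ of $A_w$, with value $1$.

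The equation $y_w+\sum_jx_{wj}=1$ gives a potential $\varphi_w$, which we normalize to be $0$ at the tail of $a_w$ and hence $1$ at its head. The equation $\sum x_{ij}c_{ij}=0$ gives a potential $\psi$. It has the same value at both ends of $a_w$, and we call this value $p_w$.

For each $M\in X$ fix a flow $f_M$ representing it and a decomposition of $f_M-f_0$ into conformal cycles. For $ij\in M$ these cycles traverse $A_{ij}$ exactly once, forwards. We call this the \emph{edge step} of $ij$. They do not meet $A_{ij}$ if $ij\notin M$. For a vertex $w$ covered by $M$ they traverse $A_w$ exactly once, going backwards along $a_w$. We call this the \emph{vertex step} of $w$. No other traversal changes $\psi$, or changes $\varphi_w$ for a covered vertex $w$.

A \emph{full family} is a collection of vertex-disjoint copies of $K_{n,n}$ in $G$, called \emph{blocks}, such that every perfect matching of their union is in $X$. Given a full family with vertex set $U$, the \emph{position} of a node is the value of $(\varphi_w)_{w\in U}$ at that node. Let $z_w\in\mathbb R^U$ be the position of the tail of $a_w$. Note that $p_w$ does not depend on the family.

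\begin{lemma}\label{le:structure}
In any full family one can name the two sides of each block its \emph{entry side} and its \emph{exit side} so that the following hold.
\begin{enumerate}
\item[(a)] All but $O(n^{11/6})$ edges $ij$ of the blocks, written with $i$ on the entry side, satisfy $p_j-p_i=c_{ij}$ and are such that $z_i$ and $z_j$ differ in at most four coordinates.
\item[(b)] For every $\xi\in\mathbb R^m$, the number of vertices $w$ with $p_w=\xi$ on entry sides and the number of such vertices on exit sides differ by $O(n^{5/6})$.
\end{enumerate}
\end{lemma}

In the usual matching network, an edge $ij$ is added to the empty matching along a cycle that goes from a central node to $i$, then to $j$, and back. We shall find the analogues of this central node and show that most edges are added in this way.

Let $M$ be a uniformly random perfect matching of the union of the blocks. Each edge of a block lies in $M$ with probability $1/n$. The edge step of $ij$ adds $\one_i+\one_j$ to the position and $c_{ij}$ to $\psi$. The vertex step of $w$ subtracts $\one_w$ from the position and preserves $\psi$. All other traversals preserve both, and we ignore them.

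A cycle that has any steps has steps of both kinds. It splits into maximal sequences of edge steps, called \emph{runs}, which alternate with maximal sequences of vertex steps, called \emph{gaps}. Let $Z$ be the set of positions of the ends of the arcs $a_w$ with $w\in U$. This set does not depend on $M$, it has size $O(n)$, and every run starts and ends in it.

\begin{myclaim}\label{cl:runs}
The expected number of edges in runs of length at least two is $O(1)$.
\end{myclaim}
\begin{proof}
If consecutive edge steps lead from position $z$ to position $z'$, then $z'-z=\one_W$ for a set $W$ that $M$ matches within itself. For a fixed $W$ with $k_B$ vertices on each side of block $B$, this event has probability $\prod_B\binom n{k_B}^{-1}$.

A run with more than $n/2$ edges from some block has an initial part with exactly $\lfloor n/2\rfloor$ of them. This part starts in $Z$ and ends in one of $O(n^2N)$ positions. As $\binom n{\lfloor n/2\rfloor}\ge2^n/(n+1)$, such a run exists with probability $O(n^4N/2^n)=O(1/n)$. Since $|M|=O(n)$, these runs contribute $O(1)$ to the expectation.

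For the other runs, fix $(z,z')\in Z^2$ with all $k_B\le n/2$ and $k=\sum_Bk_B\ge2$. This pair contributes at most $k\prod_B\binom n{k_B}^{-1}$. If some $k_B\ge3$, this is $O(n)\cdot O(n^{-3})$. Otherwise it is $O(1)\cdot O(n^{-2})$. There are $O(n^2)$ pairs.\qed
\end{proof}

Put $\tau=n^{2/3}$. A \emph{hub} is a point $q\in\mathbb R^U$ such that $q+\one_w\in Z$ for at least $\tau$ vertices $w$. A \emph{link} is a pair $(z,z')\in Z^2$ with $z'-z=\one_i+\one_j$ for some edge $ij$ of a block. The link is \emph{bad} if neither $z+\one_i$ nor $z+\one_j$ is a hub.

\begin{myclaim}\label{cl:hubs}
There are $O(n^{1/3})$ hubs and $O(n^{11/6})$ bad links.
\end{myclaim}
\begin{proof}
For distinct points $q,q'$, the equation $q+\one_w=q'+\one_{w'}$ has at most one solution. So any $K\le\tau$ hubs account for at least $K\tau-\binom K2\ge K\tau/2$ points of $Z$. Since $|Z|=o(\tau^2)$, there are at most $2|Z|/\tau$ hubs.

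For the links we use the double counting of K\H{o}v\'ari, S\'os and Tur\'an \cite{KST54}. Suppose that distinct $z_1,z_2\in Z$ have bad links to a common point. Their coordinate sums are equal, so we can fix $w$ with $z_2(w)>z_1(w)$. Every such common point $z'$ has $z'(w)\ge z_2(w)>z_1(w)$. Hence $z'=z_1+\one_w+\one_{w'}$ for some $w'$, and $z_1+\one_w$ is not a hub. There are therefore fewer than $\tau$ common points.

Let $d(z')$ be the number of bad links ending at $z'$. We have shown that $\sum_{z'}d(z')(d(z')-1)\le\tau|Z|^2$. The Cauchy--Schwarz inequality gives $\sum_{z'}d(z')\le|Z|+\tau^{1/2}|Z|^{3/2}=O(n^{11/6})$.\qed
\end{proof}

Call an edge of $M$ \emph{good} if its step forms a run by itself and follows a link that is not bad. Each link determines its edge. So, by the two claims, the expected number of edges of $M$ that are not good is $O(n^{5/6})$. For each good edge choose a hub $q$ and name the ends $i$ and $j$ so that the step goes from $q-\one_i$ to $q+\one_j$. We call $i$ the \emph{entry} and $j$ the \emph{exit} of the edge.

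A gap is \emph{regular} if it lies between good edges with the same hub and consists of the steps of exactly two vertices, the exit of the preceding edge and the entry of the following one. These two edges may coincide.

\begin{myclaim}\label{cl:gaps}
For every $M$, all but $O(n^{2/3})$ of the gaps between good edges are regular.
\end{myclaim}
\begin{proof}
Suppose that a gap with vertex set $W$ follows an edge with hub $q$ and exit $j$, and precedes an edge with hub $q'$ and entry $i$. Then $q+\one_j-\one_W=q'-\one_i$, that is,
\begin{equation}\label{eq:gap}
q'-q=\one_i+\one_j-\one_W.
\end{equation}
If $q=q'$, the gap is regular. Each vertex occurs on the right of (\ref{eq:gap}) for at most two gaps, once as a member of $W$ and at most once as an entry or exit. If three gaps have the same pair $(q,q')$, then each vertex is absent from one of their three equations, and so $q=q'$. Thus each of the $O(n^{2/3})$ ordered pairs of distinct hubs accounts for at most two gaps.\qed
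\end{proof}

\begin{proof}[of Lemma~\ref{le:structure}]
Call an edge of $M$ \emph{tidy} if it is good and the gaps before and after it are regular. By Claim~\ref{cl:gaps}, the expected number of edges of $M$ that are not tidy is $O(n^{5/6})$. Hence only $O(n^{11/6})$ edges of the blocks are tidy for no $M$.

Consider a tidy edge with hub $q$, entry $i$ and exit $j$. The gap before it contains the step of $i$, and the gap after it contains the step of $j$. This has three consequences.
\begin{enumerate}
\item[(i)] $p_j-p_i=c_{ij}$, because $\psi$ is constant on gaps.
\item[(ii)] Each of $z_i$ and $z_j$ differs from $q$ in at most two coordinates, because this holds for every position in a regular gap with hub $q$.
\item[(iii)] $q(i)=1$ and $q(j)=0$. Indeed, $\varphi_i$ is $0$ from the end of the step of $i$ until the edge step starts at $q-\one_i$. Likewise, $\varphi_j$ is $1$ from the end of the edge step, at $q+\one_j$, until the step of $j$ starts.
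\end{enumerate}

Colour a vertex black if it is the entry of a tidy edge for some $M$, and white otherwise. Call a black vertex \emph{ambiguous} if it is also the exit of a tidy edge for some $M$. By (ii) and (iii), for an ambiguous vertex $w$ there are two hubs that differ at $w$ and in at most four coordinates altogether. So there are $O(n^{2/3})$ ambiguous vertices, and they meet $O(n^{5/3})$ edges.

It follows that, with $O(n^{11/6})$ exceptions, an edge of a block has a black end $i$ and a white end $j$ satisfying (i) and (ii). Each side of a block has a vertex that meets only $O(n^{5/6})$ exceptional edges. Hence all but $O(n^{5/6})$ vertices of the opposite side have the same colour. The two sides have different majority colours, since most edges have ends of different colours. We name the mostly black side the entry side. The vertices of minority colour meet $O(n^{11/6})$ edges, so (a) follows.

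For (b), fix an $M$ in which only $O(n^{5/6})$ edges are not tidy. The gaps between tidy edges split all but $O(n^{5/6})$ vertices of $U$ into pairs. Each pair consists of an entry and an exit with the same value of $p$. Apart from the ambiguous vertices and those of minority colour, these entries lie on entry sides and these exits lie on exit sides.\qed
\end{proof}

\section{Two applications}\label{sec:applications}

\subsection{Conjunctions that contain a \gcc{} constraint}

R\'egin \cite{Regin05} and Dalmau \cite{Dalmau17} studied which among constraints can be added to a \gcc{} while keeping an efficient filtering algorithm. The following theorem determines which can be added while keeping a small flow encoding of any kind.

\begin{theorem}\label{th:gcc}
Let $\Sigma=(V,D,\mathcal F)$ be a reduced shape that contains a \gcc, and consider the following conditions.
\begin{enumerate}
\item Every pair in $\mathcal F$ has scope $V$ or a singleton range.
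\item No two pairs with scope $V$ have overlapping ranges.
\item No two pairs with the same singleton range have overlapping scopes.
\end{enumerate}
If all three hold, then $\fc(\Sigma)=O(|V||D|)$. Otherwise $\fc(\Sigma)>2^n/n^5$, where $n=\min(|V|-3,\lfloor|D|/4\rfloor-1)$, provided that $n$ exceeds an absolute constant.
\end{theorem}

By \cite[Theorem 2]{Dalmau17}, for a reduced shape that contains a \gcc{} and has $|D|\ge3$, these three conditions hold exactly when the canonical hypergraph is a network hypergraph. Thus, after reduction, the canonical booleanization already captures every family of such shapes whose encodings can be kept subexponential in $\min(|V|,|D|)$.

No assumption is made on the sizes of the offending scopes and ranges. For instance, the single pair $(\{v,v'\},\{d,d'\})$ violates the first condition. If the number of pairs added to the \gcc{} is bounded and $|D|\ge4|V|$, then the lower bound matches Example~\ref{ex:dp} up to a factor polynomial in $|V|$ and $|D|$.

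The hard instances in the proof are very close to a plain \gcc. They have a variable with two possible values, and fixing it leaves a \gcc{} with lists. Hence they can be filtered by solving two flow problems of polynomial size, although no single network of subexponential size represents them.

\subsection{Linking several \gcc{} constraints}

Let $H$ be a hypergraph with nonempty hyperedges, and let $E$ be the disjoint union of $V(H)$ and $E(H)$. The linear system that \cite{Dalmau17} associates to $H$ has an unknown for each node and a slack unknown for each hyperedge. We replace each unknown by a count taken from a \gcc{} of its own.

Formally, the shape $H[n]$ has disjoint groups $V_e$, $e\in E$, of $n$ variables each. Its domain $D$ has $2n+2$ values, half of which form a set $R$. Its pairs are
\[
(V_e,\{d\})\quad(e\in E,\ d\in D)\qquad\text{and}\qquad\Bigl(V_h\cup\bigcup_{v\in h}V_v,\ R\Bigr)\quad(h\in E(H)).
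\]

\begin{theorem}\label{th:hyper}
Fix a hypergraph $H$ with nonempty hyperedges. If $H$ is a network hypergraph, then $\fc(H[n])=O(n^2)$. Otherwise, for all large $n$,
\[
2^n/n^5<\fc(H[n])\le2^nn^{O(1)}.
\]
The constants depend on $H$.
\end{theorem}

In particular, total unimodularity cannot replace the network condition here. Every totally unimodular hypergraph that is not a network hypergraph falls on the exponential side.

Again, the lower bound does not come from computational hardness. There are $(n+1)^{|E|}$ ways to fix, for each group, the number of its variables with a value in $R$. Each admissible choice leaves an instance covered by Example~\ref{ex:laminar}, so filtering takes polynomial time for fixed $H$. Moreover, the convex hull of a union of polytopes has a linear programming formulation of size linear in the sum of theirs \cite{Balas98}. Hence the hard instances of both theorems have linear programs of polynomial size.

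Our proofs use the requirement that every integer flow represent a solution. We do not know whether the bounds persist if one only asks, as in \cite{FP15}, that the polytope of fractional flows project onto the convex hull of the solutions.

\section*{Appendix: Proofs of Section \ref{sec:applications}}

\subsection*{Matchings with two coupled vertices}

Let $G$ be obtained from $K_{n,n}$ by adding two left vertices $u$ and $u'$, both adjacent to all the right vertices. Let $X_n$ be the set of matchings of $G$ that cover both $u$ and $u'$ or neither of them.

\begin{lemma}\label{le:pair}
For large $n$, every encoding of $X_n$ has more than $2^n/n^5$ arcs.
\end{lemma}
\begin{proof}
Suppose otherwise. Give weight $1$ to the edges at $u$, weight $-1$ to the edges at $u'$, and weight $0$ to the rest. The assumptions of Section~\ref{sec:structure} hold with $r=3$, and the original $K_{n,n}$ alone is a full family.

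By Lemma~\ref{le:structure}(a), there are a left vertex $i$ of this block and a set $J$ of $n-O(n^{5/6})$ right vertices such that, for all $j\in J$, we have $p_j=p_i$ and $z_j$ differs from $z_i$ in at most four coordinates. Split $J$ according to whether $z_i(j)=0$, and let $J'$ be the larger part. At most $4|J'|$ pairs $\{j,k\}\subseteq J'$ satisfy $z_j(k)\ne z_i(k)$ or $z_k(j)\ne z_i(j)$. So there are distinct $j,k\in J'$ such that
\begin{equation}\label{eq:same}
z_j(k)\text{ and }z_k(j)\text{ are both zero or both nonzero.}
\end{equation}

Consider the matching $M=\{uj,u'k\}\in X_n$. Along the cycles of $f_M-f_0$, the triple $(\varphi_j,\varphi_k,\psi)$ changes only at the edge steps of $uj$ and $u'k$ and at the vertex steps of $j$ and $k$. The changes are, in this order,
\[
(1,0,1),\qquad(0,1,-1),\qquad(-1,0,0),\qquad(0,-1,0).
\]
No nonempty proper subset of these vectors sums to zero, so the four steps lie on one cycle. Removing the two vertex steps leaves two paths. As $p_j=p_k$, the net change of $\psi$ along each path is zero. Hence one path contains both edge steps and the other contains neither.

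By symmetry, assume that the latter path goes from the step of $j$ to the step of $k$, that is, from the tail of $a_j$ to the head of $a_k$. Both $\varphi_j$ and $\varphi_k$ are constant along it. At its start $\varphi_j=0$, and at its end $\varphi_k=1$. Since $\varphi_j$ is also constant along $a_k$, we get $z_k(j)=0$ and $z_j(k)=1$. This contradicts (\ref{eq:same}).\qed
\end{proof}

\subsection*{Proof of Theorem \ref{th:gcc}}

A set $S\times\{d\}$ is either contained in a set $V\times R$ or disjoint from it. So, if the three conditions hold, the sets $S\times R$ with $(S,R)\in\mathcal F$ form a laminar family and Example~\ref{ex:laminar} applies.

Now suppose that a condition fails. We construct an instance whose solution set projects onto $X_n$. It uses distinct variables $u,u',t$, a set $B$ of $n$ values, a value $o\notin B$, and values $d,d',d''\notin B\cup\{o\}$, which need not be distinct. We set
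\[
L(u)=B\cup\{d\},\qquad L(u')=B\cup\{d'\},\qquad L(t)=\{o,d''\}.
\]
Any $n$ of the other variables receive the list $B\cup\{o\}$, and the remaining ones receive $\{o\}$. The \gcc{} allows each value of $B$ at most once. Two further constraints receive lower and upper bound $1$. They will be chosen to express
\begin{equation}\label{eq:couple}
[u=d]+[t=d'']=1,\qquad[u'=d']+[t=d'']=1,
\end{equation}
where brackets denote truth values. Every other constraint receives the trivial bounds $0$ and $|S|$.

Equations (\ref{eq:couple}) can be satisfied by a choice of $t$ exactly when both or neither of $u,u'$ take a value in $B$. Hence, restricted to the $n+2$ variables whose lists contain $B$ and to the values in $B$, the solutions are exactly the members of $X_n$. The bound then follows from Lemma~\ref{le:pair}. It remains to make the choices.

\smallskip
\emph{Condition 1 fails.} Some pair $(S,R)$ has $2\le|S|<|V|$ and $2\le|R|\le|D|/2$. Take $u,t\in S$ and $u'\notin S$. Take distinct $d,d'\in R$, put $d''=d'$, and choose $B\cup\{o\}$ outside $R$. The pairs $(S,R)$ and $(V,\{d'\})$ give (\ref{eq:couple}).

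\smallskip
\emph{Condition 2 fails.} Let $(V,R)$ and $(V,R')$ have overlapping ranges. Since $|R|,|R'|\le|D|/2$, their union is not $D$. So they divide $D$ into four nonempty parts, one of which has at least $n+1$ values. A constraint can be rewritten in terms of the complement of its range, so we may assume that this part is $D\setminus(R\cup R')$. Choose $B\cup\{o\}$ inside it. Take $d\in R\setminus R'$, $d'\in R'\setminus R$ and $d''\in R\cap R'$, and any three variables. The two pairs give (\ref{eq:couple}).

\smallskip
\emph{Condition 3 fails.} Let $(S,\{d\})$ and $(S',\{d\})$ have overlapping scopes. Take $u\in S\setminus S'$, $u'\in S'\setminus S$ and $t\in S\cap S'$. Put $d'=d''=d$, and choose $B\cup\{o\}$ avoiding $d$. The two pairs give (\ref{eq:couple}).\qed

\subsection*{Proof of Theorem \ref{th:hyper}}

The bound $2^nn^{O(1)}$ holds for every $H$ by Example~\ref{ex:dp}.

Suppose that $H$ is a network hypergraph, with tree $T$. For a hyperedge $h$, let $P_h$ be the path consisting of the arc $e_h$. Thus every $e\in E$ has a directed path $P_e$, say from $\alpha_e$ to $\omega_e$. Given an instance of $H[n]$, put on $e_h$ the bounds of the constraint for $h$, and put the bounds $0$ and $n|E|$ on any other arc of $T$.

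For each group $V_e$, add a node with one unit of supply for each variable and a node $(e,d)$ for each value. Join each variable $x\in V_e$ to the nodes $(e,d)$ with $d\in L(x)$ by arcs with bounds $0$ and $1$. Join $(e,d)$ to $\alpha_e$ if $d\in R$ and to $\omega_e$ otherwise, using the bounds of the constraint for $(V_e,\{d\})$. Finally, add $n$ to the demand of $\omega_e$.

If $t_e$ variables of $V_e$ take a value in $R$, then $t_e$ units must travel from $\alpha_e$ to $\omega_e$. The flow in a tree is determined by the balances at its nodes, so $e_h$ carries $t_h+\sum_{v\in h}t_v$ units. Hence the flows correspond to the solutions, and we have an encoding of size $O(n^2)$.

\medskip
Conversely, suppose that $\fc(H[n])\le2^n/n^5$ for some $n$ that is large in terms of $H$. We show that $H$ is a network hypergraph.

Write $R=\{r_0,\dots,r_n\}$ and $D\setminus R=\{s_0,\dots,s_n\}$, and consider the following instance. For a node $v$, the variables of $V_v$ have the list $\{r_0,s_1,\dots,s_n\}$. For a hyperedge $h$, the variables of $V_h$ have the list $\{s_0,r_1,\dots,r_n\}$. In each group, a value of nonzero index may be used at most once, while $r_0$ and $s_0$ are unrestricted. The constraint for $h$ requires exactly $n|h|$ variables with a value in $R$.

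The assignments of values of nonzero index form a matching in a disjoint union of copies of $K_{n,n}$, one block for each $e\in E$. If $m_e$ is the number of its edges in block $e$, then the constraint for $h$ says that $m_h=\sum_{v\in h}m_v$. Give all the edges of block $e$ the weight $c_e\in\mathbb R^{E(H)}$, where
\[
c_h=\one_h,\qquad c_v=-\sum_{h\ni v}\one_h.
\]
The solutions then correspond exactly to the matchings of total weight zero. For each node $v$, the blocks indexed by $F_v=\{v\}\cup\{h:v\in h\}$ form a full family. Every block lies in one of these families, because hyperedges are nonempty. So the assumptions of Section~\ref{sec:structure} hold.

Apply Lemma~\ref{le:structure}(a) to a family $F_v$ containing $e$. Each side of block $e$ has a vertex that meets only $O(n^{5/6})$ exceptional edges. As all edges of the block have the same weight, $p$ is constant on all but $O(n^{5/6})$ vertices of the opposite side. Let $\alpha_e$ and $\omega_e$ now denote these majority values on the entry side and the exit side. Some non-exceptional edge joins the two majorities, so $\omega_e-\alpha_e=c_e$.

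The ordered pair $(\alpha_e,\omega_e)$ does not depend on the family. Indeed, the majority values of the two sides do not depend on it, and if they are distinct then the last equation fixes their order. We thus obtain a digraph on points of $\mathbb R^{E(H)}$, with an arc from $\alpha_e$ to $\omega_e$ for each $e\in E$.

The arcs of the hyperedges form a forest, because their difference vectors $\one_h$ are linearly independent. Fix a node $v$ and a point $\xi$. By Lemma~\ref{le:structure}(b),
\[
n\,\Bigl|\,|\{e\in F_v:\alpha_e=\xi\}|-|\{e\in F_v:\omega_e=\xi\}|\,\Bigr|=O(n^{5/6}).
\]
For large $n$ the left side must be zero. So the arcs indexed by $F_v$ have equal in-degree and out-degree at every point. In other words, the arcs of the hyperedges containing $v$ carry one unit of flow from $\omega_v$ to $\alpha_v$. As they lie in a forest, they form a directed path, which is empty if $v$ is in no hyperedge. Joining the components of the forest by additional arcs gives an oriented tree which shows that $H$ is a network hypergraph.\qed

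\end{document}
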